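\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}

\title{The Price of Few Sweeps in Glauber Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Glauber Generative Model turns noise into a sequence of $L$ tokens by sweeping over the positions $K$ times, updating one token per step. One sweep is autoregression, and infinitely many give continuous-time discrete diffusion. With exact conditionals, $K$ is irrelevant. We determine how much it can matter when the conditionals must be computed efficiently, measuring a model by its variational bound on the negative log-likelihood.

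First, any such model with a fixed full-support noise distribution can be converted, without retraining, into one that visits each position $K$ times and loses $O(1/K^2)$ nats per token. The constant does not depend on the data, the network, the length or the vocabulary. Second, if one-way functions secure against polynomial-size circuits exist, this rate is optimal for all $K\le L^{1/2-\epsilon}$. On one family of distributions with a vocabulary of size $\mathrm{poly}(L)$, every polynomial-size model with $KL$ steps loses $\Omega(1/K^2)$ nats per token to a polynomial-size model with more sweeps, whatever its scan order, schedule and fixed noise distribution. Third, with the same assumption and vocabulary, for every constant $K$ there are data on which an efficient model with $K+1$ sweeps comes within $1/L$ nats of the entropy, while all efficient models with $K$ sweeps miss it by $\Omega(L)$. The lower bounds concern the variational bound and do not exclude good samplers whose bound is poor.
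\end{abstract}

\section{Introduction}

Autoregressive language models write each token once. Discrete diffusion models \cite{sohl,d3pm,sedd} learn to undo a noising process, and when the noise consists of ordinary tokens they may rewrite a position many times. The two families are commonly compared by perplexity, which for a diffusion model is computed from a variational bound.

The Glauber Generative Model (GGM) of Varma, Nagaraj and Shanmugam \cite{ggm} connects the two families. Its forward process visits the positions in turn and either keeps the token or replaces it with noise. A classifier that tells signal from noise supplies the conditionals needed to reverse each step. Making $K$ sweeps over $L$ positions costs $KL$ network calls. A single sweep that erases every token gives an autoregressive model, and many gentle sweeps approach continuous-time diffusion.

Varma et al.\ use four sweeps in their experiments, prove convergence for a perfect classifier, and leave the choice of schedule open. An analysis with a perfect classifier cannot say what the extra sweeps are for, because with exact conditionals one sweep is already exact. Extra sweeps can help only by posing easier prediction problems. This paper determines the largest possible size of that effect, up to a constant factor and assuming one-way functions.

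\subsection{Related Work}

\textbf{Glauber Dynamics and Leave-One-Out Denoisers:} Kathuria and Kumar \cite{kk} build Glauber-type text diffusion from pretrained models and report empirical gains from an editing pass. Denoisers that hide the token being updated, as in GGM, have been developed for uniform diffusion in \cite{loo,cavity}. We use this parametrization.

\textbf{Schedules and Step Counts:} For Gaussian diffusion, the continuous-time variational bound depends on the schedule only through its endpoints \cite{vdm}. A sweep schedule is different because it changes which noisy distributions are visited. Several works bound the number of denoiser calls when many tokens are updated in parallel \cite{ccl,dhw,cw}. Their error comes from ignoring dependence between simultaneous updates and is present even with exact denoisers. That error is absent here, since each step updates one token.

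\textbf{Computational Effects of Order and Revision:} Pseudoentropy characterizes efficient sampling in a fixed order \cite{vz,arnon}, and Arnon et al.\ \cite{arnon} show that insertion is more powerful than any fixed order. A basic hard example is a pseudorandom string followed by its seed; see \cite{arnon} and the work of Mazor, Morgan and Pass discussed there. Our lower bounds start from this example. Hard masked prediction problems are studied in \cite{kim}, and \cite{ghio} uses statistical physics to compare the hard phases met by diffusion and by autoregression. Revision is known to increase the power of parallel samplers with specially designed predictors \cite{jhc,revision}. We know of no earlier result giving the dependence of the best efficient variational bound on the number of sweeps.

\subsection{Our Contributions}

Theorem~\ref{thm:upper} converts a model with any number of steps into one with $K$ visits per position, at a cost of $O(L/K^2)$ nats. It needs only a fixed noise distribution of full support, and it reuses the given network, however inaccurate. Applied to continuous-time diffusion, it yields a round-robin process of the kind used in \cite{ggm}. Thus $O(1/\sqrt{\gamma})$ sweeps suffice to lose at most $\gamma$ nats per token, and $O(\sqrt L)$ sweeps suffice to lose at most one nat in total.

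Theorem~\ref{thm:lower} gives a matching lower bound for all $K\le L^{1/2-\epsilon}$, assuming one-way functions and using a polynomial vocabulary. Theorem~\ref{thm:strict} shows, under the same conditions, that for constant $K$ the rate remains optimal on data that more sweeps model almost perfectly. It also separates $K+1$ sweeps from $K$.

\section{Problem Setup}

\subsection{Notation}

The vocabulary $\X$ has size $V$, and $P$ is the data distribution on $\X^L$. We write $x_{-i}$ for $x$ without position $i$, $\delta_a$ for a point mass, and $H$ for entropy in nats. Fix a noise distribution $\Pi$ on $\X$. For a distribution $p$ on $\X$ and $r\in[0,1]$, let
\[
p^{(r)}=rp+(1-r)\Pi,\qquad H_p(r)=H(p^{(r)}).
\]
In statements about efficiency, all objects form families indexed by $L$, with $V$ and the number of steps polynomial in $L$. A model is \emph{efficient} if polynomial-size circuits compute its probabilities. We ignore the rounding of real constants to $\mathrm{poly}(L)$ bits.

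\subsection{Sweeps and the Variational Bound}

A \emph{forward process} starts from $X_0\sim P$. Step $t\in\{0,\dots,T-1\}$ has a fixed position $i_t$ and keep probability $\pi_t$, and applies to that position the kernel
\[
k_t(a'\mid a)=\pi_t\mathbf 1\{a'=a\}+(1-\pi_t)\Pi(a').
\]
A position is \emph{intact} until it is first replaced. Its \emph{level} $\rho_i(t)$ is the probability that it is intact in $X_t$. Given $X_0$, the tokens of $X_t$ are independent with laws $\delta_{X_{0,i}}^{(\rho_i(t))}$. Step $t$ lowers the level of $i_t$ from $\beta_t$ to $\alpha_t=\pi_t\beta_t$. We omit steps that leave the level unchanged, and we require the process to end in pure noise: $\rho_i(T)=0$ for all $i$.

The process has \emph{$K$ sweeps} if it visits each position at most $K$ times. It is \emph{round-robin} if it repeats one permutation of the positions, with one keep probability per sweep.

A \emph{model} is a forward process together with reverse kernels $q_t(a\mid a',w)$. Here $a'$ is the current token at $i_t$, and the \emph{context} $w=X_{t,-i_t}$ consists of the other tokens. Sampling starts from $\Pi^{\otimes L}$ and applies $q_{T-1},\dots,q_0$. The \emph{loss} is the usual variational bound \cite{sohl,d3pm}:
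\begin{equation}\label{eq:loss}
\cL=LH(\Pi)+\sum_t\ell_t,\qquad
\ell_t=\E\log\frac{k_t(X_{t+1,i_t}\mid X_{t,i_t})}{q_t(X_{t,i_t}\mid X_{t+1,i_t},X_{t,-i_t})}.
\end{equation}
The difference $\cL-H(P)$ is the KL divergence between the forward and reverse trajectories. It is at least $\KL(P\|\hat P)$, where $\hat P$ is the output law, and it is zero for the exact reverse kernels. A forward process that stops short of pure noise is covered by appending one sweep with $\pi_t=0$ and $q_t=\Pi$, which leaves its bound unchanged.

Consider a step from level $\beta$ to level $\alpha$, with kernel $k$. Given a clean token $x$, draw $a\sim\delta_x^{(\beta)}$ and $a'\sim k(\cdot\mid a)$. The \emph{cost vector} of a stochastic matrix $q$ is
\[
c_q(x)=\E\Big[\log\frac{k(a'\mid a)}{q(a\mid a')}\;\Big|\;x\Big].
\]
A \emph{denoiser} maps the context to a distribution $f$, its prediction of the clean token. It defines the matrix and cost
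\begin{equation}\label{eq:denoiser}
q^f(a\mid a')=\frac{f^{(\beta)}(a)\,k(a'\mid a)}{f^{(\alpha)}(a')},\qquad
S_{\alpha,\beta}(f,x)=c_{q^f}(x)=\E\Big[\log\frac{f^{(\alpha)}(a')}{f^{(\beta)}(a)}\;\Big|\;x\Big].
\end{equation}
We extend $S_{\alpha,\beta}$ linearly to distributions in its second argument.

\begin{remark}\label{rem:gate}
The classifier of \cite{ggm} estimates the probability that the current token is noise. For a denoiser $f$ this estimate is $\hat y=(1-\pi_t)\Pi(a')/f^{(\alpha)}(a')$. The kernel $q^f$ performs the Glauber update $a\sim f^{(\beta)}$ with probability $\hat y$ and otherwise keeps the token. The sampler of \cite{ggm} always performs the update. Both are exact for the true denoiser.
\end{remark}

\begin{lemma}\label{lem:step}
For all $p$ and $q$, we have $\langle p,c_q\rangle\ge H_p(\beta)-H_p(\alpha)$, with equality for $q=q^p$. If $\Pi$ has full support, the excess for $q=q^f$ is at most $\KL(p^{(\beta)}\|f^{(\beta)})$.
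\end{lemma}
\begin{proof}
Equality for $q^p$ follows from \eqref{eq:denoiser}. When $x\sim p$, the matrix $q^p$ is the posterior of $a$ given $a'$, so the excess of $q$ is an average KL divergence. For $q^f$ it equals $\KL(p^{(\beta)}\|f^{(\beta)})-\KL(p^{(\alpha)}\|f^{(\alpha)})$.
\end{proof}

Let $Z$ be a random variable that determines the context, with $(Z,X_{0,i_t})$ independent of the noise at $i_t$. Let $p_Z$ be the law of $X_{0,i_t}$ given $Z$. Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:side}
\ell_t\ge\E\big[H_{p_Z}(\beta_t)-H_{p_Z}(\alpha_t)\big],
\qquad\text{and in particular}\qquad \ell_t\ge H(X_t)-H(X_{t+1}).
\end{equation}

A \emph{continuous-time model} keeps all positions at a common level $\rho$ and has denoisers $f_{i,\rho}$. With $X^\rho$ the data noised to level $\rho$, its loss is the infinitesimal form of \eqref{eq:loss}:
\[
\cL=LH(\Pi)+\sum_i\int_0^1\E\,S'_\rho\big(f_{i,\rho}(X^\rho_{-i}),X_{0,i}\big)\,d\rho,
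\qquad S'_\rho=\lim_{\beta\downarrow\rho}\frac{S_{\rho,\beta}}{\beta-\rho}.
\]

\section{Reducing the Number of Sweeps}

In this section $\Pi$ has full support. We build the reduced model in two stages. We first round the levels at random, so that the network still sees inputs with the distribution it was trained on. We then adjust its output to suit the larger steps.

\subsection{Forward Process}

Given a grid $0=g_0<\dots<g_K=1$, let $\hat H_p$ be the piecewise linear interpolant of $H_p$. On a fixed grid, the slope of $\hat H_p$ typically has error of order $1/K$. Shifting the grid at random, as in dithered quantization, cancels this first-order term. Refining the grid near $0$ and $1$ makes the result independent of the vocabulary.

\begin{lemma}\label{lem:grid}
There is an absolute constant $C$ with the following property. For every $K\ge1$ there are a random grid with $K$ cells and a function $e\ge0$ with $\int_0^1e\le C/K^2$ such that, for almost every $\rho$ and all $\Pi$ and $p$,
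\[
\E\,\hat H_p'(\rho)\le H_p'(\rho)+e(\rho).
\]
\end{lemma}

The proof is in Appendix~\ref{app:grid}. Each position receives one random trigger in each cell. It drops through the whole cell when its original level passes that trigger; see Algorithm~\ref{alg}.

\subsection{Reverse Process}

An original step from $\beta$ to $\alpha$ passes the trigger of cell $k$ with probability
$w_k=|[\alpha,\beta]\cap[g_{k-1},g_k]|/(g_k-g_{k-1})$. Averaging over the grid, define
\[
\bar S(f,x)=\E\sum_kw_k\,S_{g_{k-1},g_k}(f,x),\qquad
\Psi_{\alpha,\beta}(p)=\E\big[\hat H_p(\beta)-\hat H_p(\alpha)\big].
\]
By Lemma~\ref{lem:step}, $\Psi_{\alpha,\beta}(p)=\bar S(p,p)=\min_f\bar S(f,p)$. So $\Psi_{\alpha,\beta}$ is concave, and it is continuous.

An overconfident prediction can be cheap in a small step and very expensive in a large one, so predictions cannot simply be copied. The next lemma corrects them. It uses the duality between maximum entropy and robust prediction of Gr\"unwald and Dawid \cite{gd}.

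\begin{lemma}\label{lem:translate}
Let $c:\X\to(-\infty,\infty]$ satisfy $\langle p,c\rangle\ge H_p(\beta)-H_p(\alpha)$ for all $p$. Let $f$ maximize $\Psi_{\alpha,\beta}(p)-\langle p,c\rangle$ over distributions $p$. Then $\bar S(f,x)\le c(x)+\int_\alpha^\beta e$ for every $x$.
\end{lemma}
\begin{proof}
Write $\Psi=\Psi_{\alpha,\beta}$. We may assume $c(x)<\infty$, so that $\langle f,c\rangle<\infty$. For $f_\kappa=(1-\kappa)f+\kappa\delta_x$,
\[
\Psi(f_\kappa)=(1-\kappa)\bar S(f_\kappa,f)+\kappa\bar S(f_\kappa,x)\ge(1-\kappa)\Psi(f)+\kappa\bar S(f_\kappa,x).
\]
Optimality gives $\Psi(f_\kappa)-\langle f_\kappa,c\rangle\le\Psi(f)-\langle f,c\rangle$. Combining the two and dividing by $\kappa$,
\[
\bar S(f_\kappa,x)-c(x)\le\Psi(f)-\langle f,c\rangle\le\Psi(f)-H_f(\beta)+H_f(\alpha)\le\int_\alpha^\beta e .
\]
The last step is Lemma~\ref{lem:grid}. Each $S_{g_{k-1},g_k}(\cdot,x)$ is continuous with values in $[-\log V,\infty]$, so Fatou's lemma gives the claim as $\kappa\to0$.
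\end{proof}

\begin{algorithm}[ht]
\KwIn{A model $(i_t,\alpha_t,\beta_t,q_t)_{t<T}$ and an integer $K$}
Draw the grid of Lemma~\ref{lem:grid} and independent uniform $U_1,\dots,U_L\in(0,1)$\;
Set the triggers $\tau_{ik}=g_{k-1}+U_i(g_k-g_{k-1})$\;
\For{$t=0,\dots,T-1$}{
\For{each $k$ with $\alpha_t<\tau_{i_tk}\le\beta_t$, in decreasing order}{
Append a step that lowers position $i_t$ from level $g_k$ to level $g_{k-1}$\;
Give it the denoiser $w\mapsto\arg\max_p\big\{\Psi_{\alpha_t,\beta_t}(p)-\langle p,c_{q_t(\cdot\mid\cdot,w)}\rangle\big\}$\;
}}
\caption{Reduction to $K$ sweeps}\label{alg}
\end{algorithm}

Each new step reads one matrix $q_t(\cdot\mid\cdot,w)$. For a network that masks the updated position, as in GGM, this takes a single call. The algorithm does not use the data.

\subsection{Loss of the Reduced Model}

\begin{theorem}\label{thm:upper}
Let $\Pi$ have full support, let $P$ be arbitrary, and let $K\ge1$.
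\begin{enumerate}
\item[(a)] Given a model with loss $\cL$, Algorithm~\ref{alg} returns a $K$-sweep model whose expected loss is at most $\cL+CL/K^2$. In particular, some outcome meets this bound.
\item[(b)] Given a continuous-time model with loss $\cL$, the same construction gives a round-robin $K$-sweep model with the same guarantee.
\item[(c)] If the model in (a) is efficient and $K\le\mathrm{poly}(L)$, some efficient $K$-sweep model has loss at most $\cL+CL/K^2+1/L$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of (a)]
Every trigger is passed once, so every position is visited $K$ times. Let $\sigma_j(t)$ be the new level of position $j$ after the original steps before $t$ have been processed. If $\rho_j(t)\in[g_{k-1},g_k]$, then $\sigma_j(t)=g_k$ when $\tau_{jk}\le\rho_j(t)$, and $\sigma_j(t)=g_{k-1}$ otherwise. Hence $\E_{U_j}\sigma_j(t)=\rho_j(t)$ for every grid.

The joint law of the data and the context is affine in each level. After averaging over $(U_j)_{j\ne i_t}$, it is therefore the same for the new steps as for the original step $t$. It does not depend on the grid or on $U_{i_t}$.

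Let $f$ be the denoiser of the steps created at time $t$. Their expected total loss is then $\E\,\bar S(f(X_{t,-i_t}),X_{0,i_t})$, computed under the original process. By Lemmas~\ref{lem:step} and~\ref{lem:translate}, this is at most $\ell_t+\int_{\alpha_t}^{\beta_t}e$. For each position the intervals $[\alpha_t,\beta_t]$ tile $[0,1]$, so the errors sum to $L\int_0^1e$.
\end{proof}

Parts (b) and (c) are proved in Appendix~\ref{app:upper}.

\section{Lower Bounds}

Every forward process attains $\cL=H(P)$ with unrestricted kernels, so a lower bound must be computational.

\begin{assumption}\label{owf}
There are one-way functions secure against polynomial-size circuits.
\end{assumption}

By \cite{hill}, for every constant $\gamma\in(0,1)$ and $\lambda=\lceil L^\gamma\rceil$ there is then a polynomial-time map $G:\{0,1\}^\lambda\to\{\pm1\}^L$ whose output on a uniform seed is indistinguishable from uniform by polynomial-size circuits. We may assume that each output bit is exactly unbiased: reserve one seed bit and use it as a global sign.

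\subsection{The Data Distribution}\label{sec:data}

Let $\F$ be a field of characteristic two with $2L\le|\F|\le4L$, and fix distinct points $\omega_1,\dots,\omega_{L+\lambda}\in\F$. The vocabulary consists of \emph{shares} in $[L]\times\F$, \emph{signed tokens} in $\{\pm1\}\times[L^6]$, and a mask symbol that never occurs in the data. The factor $[L^6]$ makes shares rare under uniform noise. Given a threshold $\Theta\in[L]$, a sample is drawn as follows.
\begin{enumerate}
\item Draw a uniform polynomial $A$ over $\F$ of degree less than $\Theta+\lambda$, and set $z_i=A(\omega_i)$.
\item Let the seed $s$ consist of the first bits of $A(\omega_{L+1}),\dots,A(\omega_{L+\lambda})$, and set $y=G(s)$.
\item Choose the \emph{type} of each position $i$ by an independent fair coin. Write either the share $(\Theta,z_i)$ or a uniform signed token with sign $y_i$.
\end{enumerate}
This is a form of Shamir's secret sharing \cite{shamir}. Any $\Theta$ of the values $z_i$, together with $s$, are independent and uniform. Any $\Theta+\lambda$ of them determine $A$.

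An efficient model cannot predict the signs until enough shares are intact, so whatever the reverse process reveals about the signs before then is paid for in full. The expected number of intact shares depends only on the mean level. The information about a sign is strictly convex in the level, so uneven levels are wasteful. With $K$ sweeps, the levels must have variance of order $1/K^2$ on average.

To make this precise, define
\[
D(r)=\tfrac{1-r}{2}\log(1-r)-\big(1-\tfrac r2\big)\log\big(1-\tfrac r2\big),\qquad
\Phi(r)=\tfrac r2\log|\F|+D(r).
\]
Then $D(0)=D'(0)=0$, $D(1)=\frac12\log2$, and
\begin{equation}\label{eq:convex}
\Phi''(r)=D''(r)=\frac1{2(1-r)(2-r)}\ge\frac14 .
\end{equation}
Let $p_{\theta,z,y}$ be the law of a clean token with threshold $\theta$, share value $z$ and sign $y$. Let $p_\theta$ be its average over independent uniform $z$ and $y$. Let $\bar h(\mu)$ be the binary entropy of $\min(\mu,\frac12)$.

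\begin{lemma}\label{lem:info}
Let $z,y$ be independent and uniform, and let $a\sim p_{\theta,z,y}^{(r)}$. Put $I_\theta(r)=I(z,y;a)$ and $\mu_\theta=\Pi(\{\theta\}\times\F)$. For every $\Pi$,
\[
I(y;a)\ge D(r),\qquad I_\theta(r)\ge\Phi(r)-\bar h(\mu_\theta),
\]
and $I_\theta=\Phi$ at $r=0$ and $r=1$. For uniform $\Pi$, the quantities $I(y;a)$ and $I_\theta(r)$ are within $O(L^{-4}\log L)$ of $D(r)$ and $\Phi(r)$, respectively.
\end{lemma}

The proof is in Appendix~\ref{app:info}. Pseudorandomness enters through the following standard observation.

\begin{lemma}\label{lem:hybrid}
Suppose a second experiment produces a pair $(X_t,X_{t+1})$ that is computationally indistinguishable from the true pair and has the same law at position $i_t$. For an efficient model and large $L$, the loss $\ell_t$ is at least the minimum step loss of any kernel in the second experiment, minus $3L^{-3}$.
\end{lemma}
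\begin{proof}
Replace $q_t$ by $\tilde q=(1-L^{-3})q_t+L^{-3}/V$. This raises the loss by at most $2L^{-3}$. The function $-\log\tilde q$ is efficiently computable and lies in $[0,\log(VL^3)]$, so its expectations in the two experiments differ negligibly. The term $\E\log k_t$ is the same in both. The estimate is uniform over steps and over models of a given polynomial size, since a distinguishing circuit can be given the worst one.
\end{proof}

\subsection{Optimality of the Rate}

\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{owf} holds, and fix $\epsilon\in(0,\frac12)$. There are efficiently samplable distributions on $\X^L$, with $V=O(L^6)$, and an efficient round-robin model with uniform noise, $L$ sweeps and loss $\cL^\circ$, with the following property. For every polynomial size bound and all large $L$, every model of that size with at most $KL$ steps, $1\le K\le L$, satisfies
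\[
\cL\ \ge\ \cL^\circ+\frac{L}{192(K+1)^2}-L^\epsilon .
\]
The positions, keep probabilities and noise distribution $\Pi$ of this model are arbitrary.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, takes $\Theta$ uniform on $[L]$. Together, Theorems~\ref{thm:upper}(c) and~\ref{thm:lower} show that the worst-case price of restricting efficient models with uniform noise to $K$ sweeps is of order $L/K^2$ for all $K\le L^{1/2-\epsilon}$.

\subsection{A Strict Hierarchy}

The reference model in Theorem~\ref{thm:lower} is itself far from the entropy. For a constant number of sweeps this can be repaired. We add just enough true randomness to the signs that, along the intended schedule, they are nearly uniform until the seed is available.

\begin{theorem}\label{thm:strict}
Suppose Assumption~\ref{owf} holds, and fix an integer $M\ge2$. There are efficiently samplable distributions $P$ on $\X^L$, with $V=O(L^6)$, such that the following hold.
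\begin{enumerate}
\item[(a)] The round-robin process with uniform noise and levels $1,\frac{M-1}M,\dots,0$ has an efficient denoiser with $\cL\le H(P)+1/L$ for large $L$. Its output satisfies $\KL(P\|\hat P)\le1/L$ under either sampler of Remark~\ref{rem:gate}.
\item[(b)] For every integer $K<M$, every efficient model with at most $KL$ steps and any $\Pi$ has, for large $L$,
\[
\cL\ge H(P)+\frac{M-K}{50M^3}\,L .
\]
\end{enumerate}
\end{theorem}

Taking $M=K+1$ separates consecutive numbers of sweeps. Taking $M=2K$ gives a gap of $L/(400K^2)$, which again matches Theorem~\ref{thm:upper}. The proof is in Appendix~\ref{app:strict}.

\section{Discussion and Limitations}

Assuming one-way functions, revisiting tokens is a computational resource for likelihood-based models, and its worst-case value beyond $K$ sweeps is of order $1/K^2$ nats per token. The number of sweeps sufficient for a given per-token tolerance does not grow with the length or the vocabulary.

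The results concern the variational bound, which differs from the logistic training loss of \cite{ggm}. A model with a poor bound may still sample well, for example by using unvisited noise tokens as a private seed. Theorem~\ref{thm:upper} is proved for the kernel $q^f$, and we do not claim it for the sampler that always redraws. We have not optimized $C$, so we make no numerical claim about four sweeps.

The hard distributions are artificial and use a large vocabulary, and we do not determine the rate for a vocabulary of constant size. Noise distributions that change over time, and keep probabilities that depend on the token, are outside our setting.

\appendix

\section{Proof of Lemma~\ref{lem:grid}}\label{app:grid}

Put $v=p-\Pi$ and $m=p^{(r)}$. Then $H_p''=-\sum_av(a)^2/m(a)$ and $H_p'''=\sum_av(a)^3/m(a)^2$. We have $m\ge rv$ where $v>0$, and $m\ge(1-r)|v|$ where $v<0$. The positive and negative parts of $v$ each have mass at most one. Hence
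\begin{equation}\label{eq:derivs}
|H_p''(r)|\le\frac1{r(1-r)},\qquad|H_p'''(r)|\le\frac1{\min(r,1-r)^2}.
\end{equation}
Let $R$ be uniform on the cell containing $\rho$, so that $\E\hat H_p'(\rho)=\E H_p'(R)$. With $\psi(r)=\log\frac r{1-r}$, the first bound shows that $e_0(\rho)=\E|\psi(R)-\psi(\rho)|$ is always an admissible value of $e(\rho)$.

On a fixed grid, the random map $\rho\mapsto R$ preserves Lebesgue measure on each cell. So $\int_0^1e_0\le2\int_0^1|\psi|=4\log2$. This settles $K\le7$ with any fixed grid.

For $K\ge8$, let $\Delta=1/(K-1)$. Define $g(u)=4u^3$ on $[0,\frac12]$ and $g(u)=1-4(1-u)^3$ on $[\frac12,1]$. The interior grid points are $g((k+\xi)\Delta)$ for $0\le k\le K-2$, with $\xi$ uniform on $(0,1)$. Write $\rho=g(u)$ and $d=\min(u,1-u)$.

\textbf{Near the endpoints.} If $u<2\Delta$, the cell of $\rho$ lies in $[0,\gamma]$, where $\gamma=108\Delta^3<\frac12$. Take $e=e_0$ there. By measure preservation, this range contributes at most
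\[
2\int_0^\gamma\big(\psi(\gamma)-\psi(r)\big)\,dr=-2\log(1-\gamma)=O(\Delta^3).
\]
The range $u>1-2\Delta$ is symmetric.

\textbf{In the interior.} If $d\ge2\Delta$, the cell is $[g(u-\zeta\Delta),\,g(u+(1-\zeta)\Delta)]$ with $\zeta$ uniform on $(0,1)$. On $[u-\Delta,u+\Delta]$ we have $g'=O(d^2)$, the function $g'$ is $O(d)$-Lipschitz, and $\min(g,1-g)\ge d^3/2$. The midpoint of the cell is $\rho+g'(u)(\frac12-\zeta)\Delta+O(d\Delta^2)$. Therefore
\[
\E R-\rho=O(d\Delta^2),\qquad|R-\rho|=O(d^2\Delta).
\]
Taylor's theorem and \eqref{eq:derivs} give
\[
|\E H_p'(R)-H_p'(\rho)|=O(d^{-3}\cdot d\Delta^2)+O(d^{-6}\cdot d^4\Delta^2)=O(\Delta^2/d^2).
\]
Take this bound as $e$. Since $g'(u)=12d^2$, its integral over $\rho$ is $O(\Delta^2)$. \qed

\section{Proof of Theorem~\ref{thm:upper}(b) and (c)}\label{app:upper}

\textbf{Part (b).} Lower the common level from $1$ to $0$, and append a step whenever it passes a trigger. Within every cell the positions appear in decreasing order of $U_i$, so the process is round-robin.

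For a trigger of position $i$ at level $\rho$, use the cost vector $c=S'_\rho(f_{i,\rho}(w),\cdot)$. Taking a limit in Lemma~\ref{lem:step} gives $\langle p,c\rangle\ge H_p'(\rho)$. Replace $w_k$ by the trigger density $\mathbf 1\{\rho\in[g_{k-1},g_k)\}/(g_k-g_{k-1})$, so that $\Psi(p)=\E\hat H_p'(\rho)$. The proof of Lemma~\ref{lem:translate} now gives $\bar S(f,x)\le c(x)+e(\rho)$.

As in part (a), averaging over $(U_j)_{j\ne i}$ gives the data and the context the law of $(X_0,X^\rho_{-i})$. Integrating over $\rho$ and summing over $i$ proves the bound.

\textbf{Part (c).} Let $\kappa$ be a small inverse polynomial. Mix each $q_t$ with the uniform distribution with weight $\kappa$. This costs at most $2\kappa$ per step and makes $|c|=O(\log(V/\kappa))$.

Restrict the maximization to $\{p:p\ge\kappa/V\}$. On this set the Hessian of $\Psi$ has norm $O(KV/\kappa)$, and $\bar S(p,\cdot)$ is the tangent plane of $\Psi$ at $p$. Its coefficients are averages over the grid of quantities of size $O(K\log(V/\kappa))$, so they can be estimated to any inverse-polynomial accuracy by sampling.

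For a concave objective with polynomially bounded Hessian on a simplex, the Frank--Wolfe method finds a point $f$ with first-order duality gap at most $\kappa$ in polynomially many iterations \cite{jaggi}. Thus, at every vertex $v=(1-\kappa)\delta_x+\kappa/V$,
\[
\bar S(f,v)-\langle v,c\rangle\le\Psi(f)-\langle f,c\rangle+\kappa\le\int_\alpha^\beta e+\kappa .
\]
The conclusion of Lemma~\ref{lem:translate} follows with an additional error $O(K\kappa\log(V/\kappa))$. Choose $\kappa$ so that the errors over all $T$ steps total at most $1/L$, and fix the best outcome of the randomness. \qed

\section{Proof of Lemma~\ref{lem:info}}\label{app:info}

Only signed tokens contribute to $I(y;a)$. A given signed token $a$ has probability $n+v$ if its sign is $y$ and probability $n$ otherwise, where $n=(1-r)\Pi(a)$ and $v=r/(2L^6)$. Its contribution is
\[
j(n)=\tfrac12\big[(n+v)\log(n+v)+n\log n\big]-\big(n+\tfrac v2\big)\log\big(n+\tfrac v2\big).
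\]
Differentiation shows that $j$ is nonincreasing and convex. The sum is therefore smallest when $\Pi$ is the uniform distribution $\Pi^\circ$ on signed tokens, and there it equals $D(r)$.

Let $B$ indicate that $a$ came from the noise and lies in $\{\theta\}\times\F$. It is independent of $(z,y)$, and the pair $(a,B)$ reveals whether $a$ is an intact share. Hence
\[
I(z;a\mid y)\ge I(z;a\mid y,B)-H(B)\ge\tfrac r2\log|\F|-\bar h(\mu_\theta).
\]
The chain rule gives the second inequality.

For $\Pi^\circ$ both inequalities are equalities. At $r\in\{0,1\}$ the information does not depend on $\Pi$. Finally, the uniform distribution on $\X$ is $O(L^{-4})$-close to $\Pi^\circ$, and laws at total variation distance $\eta$ have entropies within $\eta\log V+\bar h(\eta)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Use the distribution of Section~\ref{sec:data} with $\lambda=\lceil L^{\epsilon/2}\rceil$ and $\Theta$ uniform on $[L]$. The entropy $H_0=H(p_\theta)$ does not depend on $\theta$. For a forward process, put
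\[
\bar\rho(t)=\frac1L\sum_i\rho_i(t),\qquad\bar\Phi(t)=\frac1L\sum_i\Phi(\rho_i(t)),\qquad
\cA=\sum_t\bar\Phi(t)\big(\bar\rho(t)-\bar\rho(t+1)\big).
\]
For a function $F$ write $\nabla_tF=F(\beta_t)-F(\alpha_t)$. Note that $\nabla_t\Phi\ge0$. Summation by parts gives
\begin{equation}\label{eq:parts}
\sum_t\bar\rho(t+1)\,\nabla_t\Phi=L\big(\Phi(1)-\cA\big).
\end{equation}
Let $N_t$ be the number of intact shares in the context of step $t$. It is independent of $\Theta$, and
\begin{equation}\label{eq:count}
\tfrac12\big(L\bar\rho(t+1)-1\big)\le\E N_t\le\tfrac12L\bar\rho(t+1).
\end{equation}

\textbf{Step 1: a lower bound for every efficient model.} Fix $t$ and put $i=i_t$. Call the step \emph{locked} if $N_t<\Theta$. Consider a second experiment in which, on this event, $y$ is replaced by an independent uniform string.

On the locked event at most $\Theta$ share values affect $(X_t,X_{t+1})$. They are uniform and independent of $s$. So the pair can be simulated from a challenge string as follows. Draw $\Theta$, the types and the noise. If the step is locked, use uniform share values and take the challenge as $y$. Otherwise, sample as in the true experiment.

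The challenge $G(s)$ gives the true experiment, and a uniform challenge gives the second. Position $i$ has the same law in both, because $y_i$ is unbiased. Lemma~\ref{lem:hybrid} therefore applies.

In the second experiment let $Z$ consist of $\Theta$, the context, the types and noise of the other positions, and also $A$ when the step is not locked. On the locked event $p_Z=p_\Theta$. Otherwise $p_Z=p_{\Theta,z_i,y_i}$.

The entropy of $p_{\theta,z,y}^{(r)}$ is a function of $z$ plus a function of $y$. Given $\Theta$ and $N_t$, each of $z_i$ and $y_i$ is uniform. On the unlocked event the mean entropy is therefore $H_{p_\Theta}(r)-I_\Theta(r)$. Put $\nu_t=\bP(N_t\ge\Theta\mid\Theta)$. Summing \eqref{eq:side} over the at most $L^2$ steps gives
\[
\cL\ge LH_0-\E\sum_t\nu_t\,\nabla_tI_\Theta-o(1).
\]
Along the visits to one position, $\nu_t$ is nonincreasing. By Lemma~\ref{lem:info} and summation by parts, the sum of $\nu_t\nabla_tI_\Theta$ over those visits exceeds the sum of $\nu_t\nabla_t\Phi$ by at most $\bar h(\mu_\Theta)$.

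Since $\E\mu_\Theta\le1/L$, concavity gives $L\,\E\bar h(\mu_\Theta)=O(\log L)$. Since $\Theta$ is uniform, $\E\nu_t=\E N_t/L$. By \eqref{eq:parts} and \eqref{eq:count},
\begin{equation}\label{eq:lb}
\cL\ge LH_0-\tfrac L2\big(\Phi(1)-\cA\big)-O(\log L).
\end{equation}

\textbf{Step 2: few steps force a large area.} For $u\in(\bar\rho(t+1),\bar\rho(t))$, inequality \eqref{eq:convex} and $\Phi'\ge0$ give
\[
\bar\Phi(t)\ge\Phi(u)+\frac1{8L}\sum_i(\rho_i(t)-u)^2 .
\]
A position visited $n_i$ times takes at most $n_i+1$ levels. For a set $W$ of $n$ points, the set of $u$ within distance $x$ of $W$ has measure at most $2nx$. Hence
\[
\int_0^1\mathrm{dist}(u,W)^2\,du\ge\int_0^{1/(2n)}2x(1-2nx)\,dx=\frac1{12n^2}.
\]
Integrate over $u$ and use Jensen's inequality with $\sum_in_i\le KL$. This gives
\begin{equation}\label{eq:area}
\cA\ge\int_0^1\Phi+\frac1{96(K+1)^2}.
\end{equation}

\textbf{Step 3: the reference model.} Take uniform noise and $L$ round-robin sweeps through the levels $k/L$. Since $\Phi$ is increasing, the area of this process satisfies $\cA^\circ\le\int_0^1\Phi+\Phi(1)/L$. The denoiser for position $i$ has three cases.
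\begin{itemize}
\item If the context contains no share, it predicts $\Pi$.
\item Otherwise it reads $\Theta$ from a share. If there are fewer than $\Theta+\lambda$ shares, it predicts $p_\Theta$.
\item Otherwise it interpolates $A$, computes $y=G(s)$, and predicts $p_{\Theta,z_i,y_i}$.
\end{itemize}
The prediction is then mixed with $\Pi$ with weight $L^{-3}$, so every cost is $O(\log L)$ in absolute value.

The context contains a share produced by the noise with probability $O(L^{-3})$. Over $L^2$ steps, such events change the loss by $o(1)$. Outside them, the third case has conditional step loss at most $\nabla_tH_{p_\Theta}-\nabla_tI_\Theta+2L^{-3}$, by Lemma~\ref{lem:step}.

In the second case the prediction is invariant under relabeling $z$ and $y$. Its cost is therefore the same as if the clean token had law $p_\Theta$, namely at most $\nabla_tH_{p_\Theta}+2L^{-3}$.

In the first case the step loss is $0$. By continuity of entropy, this is within $O(L^{-1}\log L)$ of $\nabla_tH_{p_\Theta}$. In the sweep that ends at level $k/L$, this case has probability at most $e^{-k/4}$. Its total extra cost is therefore $O(\log L)$.

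Finally, $\bP(N_t\ge\Theta+\lambda)\ge(\E N_t-\lambda)/L$ and $\sum_t\nabla_t\Phi=L\Phi(1)=O(L\log L)$. Lemma~\ref{lem:info}, \eqref{eq:parts} and \eqref{eq:count} give
\[
\cL^\circ\le LH_0-\frac L2\Big(\Phi(1)-\int_0^1\Phi\Big)+O(\lambda\log L).
\]
Subtract this from \eqref{eq:lb}, apply \eqref{eq:area}, and use $\lambda\log L=o(L^\epsilon)$. \qed

\section{Proof of Theorem~\ref{thm:strict}}\label{app:strict}

Constants in this appendix may depend on $M$. Let $\lambda=\lceil\sqrt L\rceil$ and $\eta=1/(200M^4)$. Draw $J$ uniformly from $\{1,\dots,M-1\}$, and put $u_J=J/M$ and $\Theta=\lfloor(u_J-\eta)L/2\rfloor$.

Split the positions into blocks of length $m=\lceil B\log L\rceil$, for a large constant $B$. Let $\mathcal C_J$ be a list of $\lceil e^{m(D(u_J)+\eta)}\rceil$ strings in $\{\pm1\}^m$, chosen below. Form $v\in\{\pm1\}^L$ by drawing an independent uniform member of $\mathcal C_J$ for each block, and independent uniform signs for the fewer than $m$ leftover positions. Use the distribution of Section~\ref{sec:data} with $y_i=G(s)_iv_i$.

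\textbf{Choice of the lists.} We use the soft-covering bound of \cite{hayashi}. Fix a channel and an input law, with information density $\imath$, and draw $n$ inputs independently. Compare the output law of a uniformly chosen one of these inputs with the true output law. For every $\gamma$, their expected total variation distance is at most $\bP(\imath>\gamma)+\frac12\sqrt{e^\gamma/n}$.

Apply this to $m$ uses of the channel from a uniform sign $y_i$ to the observation ``$+$, $-$, or unsigned'', at level $u_J$ under uniform noise. One use has information $D(u_J)+o(1)$ by Lemma~\ref{lem:info}. An observed sign has bias at most $u_J\le1-1/M$, so the information density of one use is bounded by $\log M$ in absolute value.

Take $\gamma=m(D(u_J)+\eta/2)$. By Hoeffding's inequality the distance is $e^{-\Omega(m)}$. For $B$ large we can therefore fix a list for which it is at most $L^{-4}$.

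Multiplying by $G(s)$ is a symmetry of the channel. Given $J$ and $A$, the full token is obtained from the observation by a kernel that does not depend on $y$. Lower levels are obtained by adding noise. Summing over the blocks gives the following fact.
\begin{quote}
$(\ast)$ Under uniform noise, if all levels at time $t$ are at most $u_J$, then given $J$ and $A$, replacing $y$ by an independent uniform string changes the law of $X_t$ by at most $L^{-3}$ in total variation.
\end{quote}

\textbf{Part (a).} Consider a step at position $i$ in the sweep from $\beta=k/M$ to $\alpha=(k-1)/M$. Every $u_J$ is either at least $\beta$ or at most $\alpha$. The denoiser $f$ is defined as follows.
\begin{itemize}
\item If the context contains no share, it predicts the average of $p_\Theta$ over $J$.
\item Otherwise it reads $\Theta$, and hence $J$. With fewer than $\Theta+\lambda$ shares it predicts $p_\Theta$.
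\item Otherwise it interpolates $A$ and obtains $z_i$. If $u_J\ge\beta$, it treats $y_i$ as uniform. If $u_J\le\alpha$, it computes $G(s)$ and enumerates $\mathcal C_J$ to find the posterior of $y_i$ given the other tokens of its block. A leftover position has a uniform sign.
\end{itemize}
The lists have polynomial size, so $f$ is efficient.

Let $Q$ be the data distribution in which $y$ is replaced by an independent uniform string whenever $u_J\ge\beta$. By $(\ast)$, the laws of $X_t$ under $P$ and $Q$ are $L^{-3}$-close.

Under $Q$, the prediction $f$ is exactly the law of $X_{0,i}$ given the context and the locations of its intact shares, except on two events. The first is that the noise has produced a share, which has probability $O(L^{-3})$. The second is that $\alpha>0$ and fewer than $(\alpha-\eta)L/2+\lambda$ shares of the context are intact, which has probability $e^{-\Omega(L)}$.

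It follows that under $Q$, and hence under $P$, redrawing position $i$ of $X_t$ from $f^{(\beta)}$ changes the law of $X_t$ by $O(L^{-3})$. Equivalently, if $p$ is the true law of $X_{0,i}$ given the context, then $\E\,\TV(p^{(\beta)},f^{(\beta)})=O(L^{-3})$.

Mix $f$ with $\Pi$ with weight $L^{-3}$. The elementary bound $\KL(\mu\|\nu)\le\TV(\mu,\nu)\,(1+\log\max_a\mu(a)/\nu(a))$ gives
\[
\E\,\KL(p^{(\beta)}\|f^{(\beta)})=O(L^{-3}\log L).
\]
The sum over the $ML$ steps is at most $1/L$. By Lemma~\ref{lem:step}, this sum bounds $\cL-H(P)$.

The chain that always redraws from the exact conditionals has the same marginals as the forward process \cite[Lemma 2]{ggm}. By the chain rule, the same sum therefore bounds $\KL(P\|\hat P)$ for the sampler that always redraws.

\textbf{Part (b).} Condition on $J$, and write $u=u_J$. Let $\cL_J$ be the conditional loss; entropies below are also conditional on this value of $J$. Let $t_J$ be the first time at which the mean level is at most $u-2\eta$. At that time the mean level is at least $u-2\eta-1/L$.

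Except with probability $e^{-\Omega(L)}$, at most $\Theta$ shares are intact at time $t_J$. Up to this error, the trajectory from $t_J$ onward has the same law as if all $z_i$ were independent, uniform and independent of $y$. This has two consequences.

First, that part of the trajectory is computationally indistinguishable from the one in which $y$ is uniform too. Let $X'_t$ denote the latter process. Its tokens are independent and have the same marginal laws as those of $X_t$. Apply Lemma~\ref{lem:hybrid} and \eqref{eq:side} for $t\ge t_J$, and \eqref{eq:side} alone for $t<t_J$. The sums telescope to
\[
\cL_J\ge H(X_0)-H(X_{t_J})+H(X'_{t_J})-o(1).
\]

Second, $H(X_{t_J})\le H(y)+\sum_iH(X'_{t_J,i}\mid y'_i)+o(1)$, where $y'_i$ is the uniform sign used by $X'$. Here we used that each $y_i$ is unbiased. By construction, $H(y)\le L(D(u)+\eta)+o(L)$. Lemma~\ref{lem:info} now gives
\[
\cL_J-H(X_0)\ge\sum_iD(\rho_i(t_J))-L\big(D(u)+\eta\big)-o(L).
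\]
By convexity, $0\le D'(u)\le D(1)/(1-u)\le M/2$. Using \eqref{eq:convex},
\[
\cL_J-H(X_0)\ge\frac18\sum_i\big(\rho_i(t_J)-u_J\big)^2-(M+1)\eta L-o(L).
\]

A position visited $n_i$ times takes at most $n_i-1$ levels other than $0$ and $1$. Each such level is closer than $1/(2M)$ to at most one of the $M-1$ values $u_J$. So at least $M-n_i$ of these values are at distance at least $1/(2M)$ from all of its levels. Therefore
\[
\E_J\sum_i\big(\rho_i(t_J)-u_J\big)^2\ge\frac{(M-K)L}{4M^3}.
\]
Average over $J$ and use $H(P)\le H(X_0\mid J)+\log M$. For large $L$ we obtain
\[
\cL-H(P)\ge\Big(\frac{M-K}{32M^3}-\frac{M+1}{200M^4}-o(1)\Big)L\ge\frac{M-K}{50M^3}\,L .
\]
\qed

\end{document}
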